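\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gd}{\mathcal{G}_\delta}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tm}{\tilde m}

\title{The Maximum Queue Length of the Hyperscalable Push Policy\\
with General Job Sizes, up to One Job}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the hyperscalable push policy, a dispatcher probes its servers at Poisson times and sends each job to a server with the lowest estimated queue length. For phase-type job sizes, Hellemans, Kielanski and Van Houdt found a closed formula $\lceil\tm\rceil$ for the maximum length of the associated queue at the cavity. They conjectured that this queue describes the actual system as the number of servers grows.

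We analyze the actual system without that conjecture, for Poisson arrivals and first-come first-served servers. Here the maximum queue length is the smallest level that a given queue exceeds with vanishing long-run probability in the large-scale limit. For every positive job size distribution with finite mean, every load below one and every probe rate, we prove that it equals $\lceil\tm\rceil$ or $\lceil\tm\rceil+1$. It equals $\lceil\tm\rceil$ when job sizes are new worse than used, which includes all hyperexponential distributions. The threshold for vanishing queueing, the distribution-free bounds and the heavy-traffic growth rate predicted for this maximum all hold for general job sizes.

The proof uses a maximum principle. It does not require, and does not establish, convergence of the whole queue length distribution to that of the cavity queue.
\end{abstract}

\section{Introduction}

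A dispatcher in a large cluster has to keep queues short while exchanging few messages with its servers. Policies that sample $d$ servers per job \cite{mitz,vdk} give rapidly decaying queue length tails. A dispatcher with memory can aim for more: a finite level that almost no queue exceeds, at less than one message per job.

Van der Boor, Borst and van Leeuwaarden \cite{bbl19} proposed the hyperscalable push policy for this purpose. For exponential job sizes they formulated fluid equations and found a fixed point with bounded support. In \cite{bbl21} they considered a variant that enforces a queue limit by refusing jobs.

Hellemans, Kielanski and Van Houdt \cite{hkv} treated phase-type job sizes through the queue at the cavity, a single queue that is meant to represent one server of a very large system. Their main result for the push policy is a formula $\lceil\tm\rceil$ for the maximum length of this queue. Van Houdt \cite{vh23} later applied the cavity approach to non-exponential times between updates. In \cite{hkv} the link between the cavity queue and the $N$-server system is a conjecture supported by simulation. We know of no earlier proof, for non-exponential job sizes, that the actual system has a finite maximum queue length in the limit.

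For other policies, results of this type have come with restrictions. Bramson, Lu and Prabhakar \cite{blp} justify the cavity method for first-come first-served power-of-$d$ systems when the hazard rate is decreasing or the load is small. For Join-Idle-Queue, Stolyar \cite{stolyar} proves vanishing waiting under a decreasing hazard rate, and Foss and Stolyar \cite{fs} do so for general job sizes at loads below $1/2$. Liu, Gong and Ying \cite{lgy} prove vanishing waiting for a class of policies with Coxian job sizes.

We show that the formula of \cite{hkv} is correct for the actual system up to one job, at every load below one and for every positive job size distribution with finite mean. It is exact for job sizes that are new worse than used. Instead of showing that fluid limits converge to a fixed point, we derive inequalities that every fluid limit satisfies, even one that oscillates, and compare the suprema over time of a family of functionals. Our starting point is the convolution equation of Reed \cite{reed} for the G/GI/$N$ queue (see also Kaspi and Ramanan \cite{kr}). We combine it with inequalities that express the effect of probing.

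Section~\ref{sec:model} defines the model and Section~\ref{sec:main} states the results. Section~\ref{sec:limit} constructs the large-scale limit. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds, and Section~\ref{sec:bounds} gives their consequences. Section~\ref{sec:concl} lists open questions.

\section{Model Description}\label{sec:model}

There are $N$ servers of unit speed, each with an unlimited first-come first-served queue. Jobs arrive as a Poisson process of rate $\lambda N$, where $\lambda\in(0,1)$. Their sizes are independent copies of a random variable $Z>0$ with distribution function $G$ and $\E[Z]=1$. We give each server its own i.i.d.\ list of sizes, which it uses in order.

Server $b$ has queue length $q_b(t)$, including the job in service, and the dispatcher holds an estimate $e_b(t)\ge q_b(t)$. The push policy has two rules.
\begin{itemize}
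\item Each server is probed at the points of its own Poisson process of rate $\delta>0$. A probe of server $b$ sets $e_b$ equal to $q_b$.
\item An arriving job is sent to a server chosen uniformly among those with the lowest estimate. That estimate increases by one.
\end{itemize}
All sources of randomness are independent. At times $t\le0$, all queue lengths and estimates are zero.

Fix any sequence $T_N\to\infty$. Let $t_N$ be uniform on $[0,T_N]$ and independent of the system, and put $Q^N=q_1(t_N)$. The \emph{maximum queue length in the large-scale limit} is
\[
M=\inf\{k\in\mathbb N:\ \Prob[Q^N>k]\to0 \text{ as } N\to\infty\}.
\]

\begin{remark}
Our results hold for every sequence $T_N\to\infty$. If $q_1(t)$ has a limiting distribution for each $N$, we can choose $T_N$ so that the law of $Q^N$ is within $1/N$ of it in total variation. The results then apply to the steady state. As in \cite{hkv}, $M$ concerns the distribution of one queue, not the longest of the $N$ queues.
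\end{remark}

We write $y=\E[e^{-\delta Z}]\in(0,1)$, $\kappa=1-y$ and $\eps=1-\lambda$. The job size is \emph{new worse than used} (NWU) if
\[
\Prob[Z>a+x]\ge \Prob[Z>a]\,\Prob[Z>x]\qquad\text{for all }a,x\ge0 .
\]
Every distribution with a decreasing hazard rate is NWU. Examples are the hyperexponential and Lomax distributions, and the Weibull and gamma distributions with shape parameter at most one.

\section{Main Results}\label{sec:main}

For phase-type job sizes, the maximum length of the cavity queue is shown in \cite{hkv} to be $\lceil\tm\rceil$, where
\begin{equation}\label{eq:m}
\tm=\frac{1}{\log(1/y)}\,\log\left(1+\frac{\lambda}{\delta(1-\lambda)}\cdot\frac{1-y}{y}\right).
\end{equation}
We take \eqref{eq:m} as the definition of $\tm$ for any $G$.

\begin{theorem}\label{th:main}
Consider the push policy with $\lambda\in(0,1)$, $\delta>0$ and any job size $Z>0$ with mean one.
\begin{enumerate}[label=(\alph*)]
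\item We have $\liminf_N\Prob[Q^N\ge\lceil\tm\rceil]>0$ and
\[
\lceil\tm\rceil\le M\le\lceil\tm\rceil+1 .
\]
\item If $Z$ is NWU, then $M=\lceil\tm\rceil$.
\item We have $M\le k$ for every integer $k\ge1$ with $(2-y)^{k-1}\ge y^{1-\tm}$.
\item There is a finite $m_0(y)$, depending only on $y$, such that $M\le\lceil\tm+1-y\rceil$ whenever $\tm\ge m_0(y)$.
\end{enumerate}
\end{theorem}

Parts (c) and (d) identify $M$ exactly in further cases, with no condition on the shape of $G$. By (a) and (c), $M=1$ if and only if $\delta\ge\lambda/(1-\lambda)$. By (a) and (d), for fixed $G$ and $\delta$ and all loads close enough to one, $M=\lceil\tm\rceil$ whenever the fractional part of $\tm$ lies in $(0,y]$. As $y\ge e^{-\delta}$, this is most of the unit interval when probes are rare.

\section{The large-scale limit}\label{sec:limit}

\subsection{State variables}

For integers $i\ge0$ define
\[
F_i^N=\frac1N\sum_b\max(q_b,i),\qquad
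H_i^N=\frac1N\sum_b(i-q_b)^+,\qquad
Y_i^N=\frac1N\sum_b(i-e_b)^+ .
\]
Thus $F_0^N$ is the average queue length and $F_i^N=F_0^N+H_i^N$. The quantity $H_i^N$ counts the vacant places among the first $i$ places of each queue. Of these, $Y_i^N$ are known to the dispatcher and $U_i^N=H_i^N-Y_i^N$ are not. The fraction of servers with at most $i$ jobs is $\Pi_i^N=H_{i+1}^N-H_i^N$.

An arrival is an \emph{$i$-overflow} if it finds all estimates at least $i$. Only an $i$-overflow can join a queue holding $i$ or more jobs. Let $A^N(t)$, $\Sigma^N(t)$ and $\Psi_i^N(t)$ be the numbers of arrivals, service starts and $i$-overflows up to time $t$, divided by $N$. Then $\Sigma^N=A^N-F_1^N+1$.

For a function $f$ on $\mathbb R$ put
\[
\G f(t)=\int f(t-z)\,dG(z),\qquad \Gd f(t)=\int e^{-\delta z}f(t-z)\,dG(z).
\]
The operators $\G$, $\Gd$ and $\G-\Gd$ are positive, with total masses $1$, $y$ and $\kappa$.

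Let $B^N(t,x)$ be the fraction of servers that are busy at time $t$ with a job that is still in service at time $t+x$. The first lemma is the law of large numbers underlying the fluid equations of \cite{kr,reed}.

\begin{lemma}\label{lem:busy}
For all $t$ and all $x\ge0$,
\[
\E\left|B^N(t,x)-\int_{(x,\infty)}\big(\Sigma^N(t)-\Sigma^N(t+x-z)\big)\,dG(z)\right|\le N^{-1/2}.
\]
\end{lemma}
\begin{proof}
Order all jobs by their service start times $s_j$, and let $Z_j$ be their sizes. Then $N$ times the difference equals
\[
\sum_j\one\{s_j\le t\}\big(\one\{Z_j>t+x-s_j\}-1+G(t+x-s_j)\big).
\]
The size $Z_j$ is independent of $s_1,\dots,s_j$ and $Z_1,\dots,Z_{j-1}$. The terms are therefore martingale differences, and their variances sum to at most $\E[NB^N(t,x)]\le N$.
\end{proof}

The second lemma describes the effect of probing. Roughly speaking, a vacant place unknown to the dispatcher requires that the place above it was vacant one service time earlier, with no probe since.

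\begin{lemma}\label{lem:holes}
For all $t$ and $i\ge0$,
\begin{equation}\label{eq:holesN}
H_i^N(t)\le Y_{i+1}^N(t)+\Gd(U_{i+1}^N-U_1^N)(t)+\xi,
\end{equation}
where $\E|\xi|\le 2iN^{-1/2}$. If $Z$ is NWU, then also
\begin{equation}\label{eq:holesNWU}
H_i^N(t)\le Y_i^N(t)+\Gd(H_{i+1}^N-H_1^N)(t)+\xi',
\end{equation}
where $\E|\xi'|\le 2iN^{-1/2}$.
\end{lemma}
\begin{proof}
We may assume $t>0$. Let $\rho_b$ be the time of the last probe of server $b$ in $[0,t]$, or $0$ if there is none. Let $c_b$ be the number of jobs that this server has completed by time $\rho_b$. Exactly $e_b=e_b(t)$ further jobs have been assigned to it by time $t$. Number them $l=1,\dots,e_b$, and let $S_{b,l}$ and $C_{b,l}$ be their start and completion times. If job $1$ started before $\rho_b$, redefine $S_{b,1}=\rho_b$.

\emph{Conditioning.} Let $\mathcal D$ be generated by the arrival times, the probe times, the tie-breaking variables, the numbers $c_b$, and the first $c_b$ job sizes of each server $b$. These determine all probe answers and assignments up to time $t$.

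To find the conditional law of the other sizes, fix the arrival times, probe times and tie-breaking variables, and fix integers $(n_b)$. Run an auxiliary system in which all sizes after the first $n_b$ at server $b$ are infinite. Then $c_b=n_b$ for all $b$ if and only if the following hold for each $b$:
\begin{itemize}
\item the auxiliary server completes $n_b$ jobs by time $\rho_b$;
\item the true size of its next job exceeds the service that this job has received in the auxiliary system by time $\rho_b$.
\end{itemize}
Indeed, under either description, induction over the arrival and probe times shows that the two systems give the same answers and assignments up to time $t$.

Given the first $n_b$ sizes at all servers, this event imposes only a separate lower bound on one further size at each server. Hence, given $\mathcal D$, the durations $C_{b,l}-S_{b,l}$ are independent over $b$ and $l$. For $l\ge2$ they have law $G$. For $l=1$ the law is that of $Z-a$ given $Z>a$, for a $\mathcal D$-measurable age $a\ge0$. Also, $S_{b,l}$ is determined by $\mathcal D$ and the earlier durations at server $b$.

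\emph{Proof of \eqref{eq:holesN}.} The contribution $u_{b,i}=(i-q_b)^+-(i-e_b)^+$ of server $b$ to $NU_i^N(t)$ is the number of completed jobs among the last $\min(i,e_b)$ numbered jobs. With $\Lambda_b=\{l:\max(e_b-i,1)<l\le e_b\}$ we obtain
\begin{equation}\label{eq:ub}
u_{b,i}(t)\le\one\{e_b\le i\}+\sum_{l\in\Lambda_b}\one\{C_{b,l}\le t\}.
\end{equation}
Given $\mathcal D$, the variables $\sum_{l\in\Lambda_b}(\one\{C_{b,l}\le t\}-G(t-S_{b,l}))$ are independent over $b$, centered, and bounded by $i$ in absolute value. When we average \eqref{eq:ub} over $b$, we may thus replace $\one\{C_{b,l}\le t\}$ by $\int\one\{S_{b,l}\le t-z\}\,dG(z)$. The error is at most $iN^{-1/2}$ in $L^1$.

Fix $z$. If $\rho_b>t-z$, no $l$ satisfies $S_{b,l}\le t-z$. Otherwise let $(q',e')$ be the queue length and estimate of server $b$ at time $t-z$. Then $e'\le e_b$, and $S_{b,l}\le t-z$ holds exactly for $l\le e'-(q'-1)^+$. The number of such $l$ in $\Lambda_b$ is at most
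\[
\big(e'-(q'-1)^+-\max(e'-i,1)\big)^+
=\big(\min(i+1,e')-\max(q',1)\big)^+
=(u_{b,i+1}-u_{b,1})(t-z).
\]
For $z\le t$, the indicators $\one\{\rho_b\le t-z\}$ are i.i.d.\ with mean $e^{-\delta z}$ and independent of the state at time $t-z$. Replacing them by their mean costs at most another $iN^{-1/2}$ in $L^1$. Integrating over $z$ gives \eqref{eq:holesN}, because the average of $\one\{e_b\le i\}$ is $Y_{i+1}^N-Y_i^N$.

\emph{Proof of \eqref{eq:holesNWU}.} Now take $\Lambda_b=\{l:(e_b-i)^+<l\le e_b\}$, so that \eqref{eq:ub} holds without its first term. By the NWU property, the first duration is stochastically at least $Z$. The independent variables above therefore have nonpositive conditional means, which suffices for an upper bound. The number of $l\in\Lambda_b$ with $S_{b,l}\le t-z$ is at most
\[
\big(i-(q'-1)^+\big)^+=(i+1-q')^+-(1-q')^+ .
\]
The rest of the argument is unchanged.
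\end{proof}

\subsection{Fluid paths}

\begin{definition}
A \emph{fluid path} is a family of left-continuous functions $F_i,H_i,Y_i,\Psi_i$ on $\mathbb R$, $i\ge0$, with $H_0=Y_0=0$ and $F_i=F_0+H_i$. Writing $U_i=H_i-Y_i$ and $\Pi_i=H_{i+1}-H_i$, we require the following for all $i\ge0$.
\begin{enumerate}[label=(P\arabic*)]
\item $0\le\Pi_i\le\Pi_{i+1}\le1$, $Y_i\le Y_{i+1}$ and $U_i\le U_{i+1}$.
\item $Y_i$ and $\Psi_i$ are Lipschitz. Almost everywhere, $\psi_i=\Psi_i'$ lies in $[0,\lambda]$ and
\[
Y_i'=\delta U_i-\lambda+\psi_i,\qquad Y_i\psi_i=0 .
\]
\item $\Psi_i-F_i$ and $\Psi_i+\Pi_i$ are nondecreasing.
\item $F_0=\G F_1-\eps$.
\item For all $t$ and all integers $x\ge1$,
\begin{align*}
1-\Pi_i(t)\le{}&(\Psi_i-F_i)(t+x)-(\Psi_i-F_i)(t)\\
&+\int_{(x,\infty)}\big(F_1(t+x-z)-F_1(t)+\lambda(z-x)\big)\,dG(z).
\end{align*}
\item $H_i\le Y_{i+1}+\Gd(U_{i+1}-U_1)$.
\item If $Z$ is NWU, then $H_i\le Y_i+\Gd(H_{i+1}-H_1)$.
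\end{enumerate}
\end{definition}

Adding one constant to all the $F_i$ preserves these properties. We can therefore center the average queue length, and we never need to know that it is tight. Observe the $N$th system at times $t_N+t$, $t\in\mathbb R$. Subtract $F_0^N(t_N)$ from each $F_i^N$, and subtract from each counting process its value at $t_N$. We call the results the \emph{shifted processes}.

\begin{proposition}\label{prop:limit}
Every subsequence has a further subsequence along which the shifted processes converge jointly in distribution, each in $L^1_{\rm loc}(\mathbb R)$, to a random fluid path. In the limit, the $H_i$, the $Y_i$ and the increments of $F_0$ are jointly stationary. The increment $F_0(1)-F_0(0)$ is integrable with nonnegative mean. Along the subsequence, $\Prob[Q^N\le i]\to\E[\Pi_i(0)]$.
\end{proposition}
\begin{proof}
Let $C(r)$ be the number of departures, or the number of service starts, up to time $r$, divided by $N$. As $\E[C(r)]\le\lambda r^+$, we have for $s<t$
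\begin{equation}\label{eq:avg}
\E[C(t_N+t)-C(t_N+s)]\le\frac1{T_N}\int_{T_N+s}^{T_N+t}\E[C(r)]\,dr
\le\lambda(t-s)\Big(1+\frac{|t|}{T_N}\Big).
\end{equation}
The shifted $A^N$ converges to $\lambda t$, locally uniformly in probability. The processes $A^N-F_0^N$, $A^N+H_i^N$, $A^N+Y_i^N$ and $\Psi_i^N$ are nondecreasing. Their shifted versions are tight at each fixed time, by \eqref{eq:avg} and the bounds $0\le Y_i^N\le H_i^N\le i$. Helly's selection theorem gives tightness in $L^1_{\rm loc}$. Take a convergent subsequence, use Skorokhod's representation to make the convergence almost sure, and choose left-continuous versions of the limits.

Translating $t_N$ by $s$ changes its law by at most $|s|/T_N$ in total variation, which gives stationarity. Since $\lambda t-F_0(t)$ is the limit of the departure processes, \eqref{eq:avg} and Fatou's lemma give the claim about the increment. By symmetry of the servers,
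\[
\Prob[Q^N\le i]=\E\int_0^1\Pi_i^N(t_N+t)\,dt+O(1/T_N)\ \longrightarrow\ \E[\Pi_i(0)].
\]

Properties (P1) and (P3) hold for each $N$ and pass to the limit. A probe of server $b$ raises $(i-e_b)^+$ to $(i-q_b)^+$. An arrival lowers $NY_i^N$ by one unless it is an $i$-overflow. Hence
\[
Y_i^N(t)-\delta\int_0^tU_i^N(r)\,dr+A^N(t)-\Psi_i^N(t)
\]
is a martingale whose increments have variance at most $i^2\delta/N$ per unit time. This gives the equation in (P2), and $0\le\psi_i\le\lambda$ holds because overflows are arrivals. As $Y_i$ is continuous and $A^N+Y_i^N$ is monotone, the convergence to $Y_i$ is locally uniform. If $Y_i>0$ on a compact interval, there are thus no $i$-overflows in that interval for large $N$. This gives $Y_i\psi_i=0$.

Next we apply Lemma~\ref{lem:busy} at time $t_N+t$ and integrate over $t$ in a compact set. The shifted $\Sigma^N$ converges to $\lambda t-F_1(t)$ up to an additive constant. By \eqref{eq:avg}, the range $z>z_0$ contributes at most $(\lambda+o(1))\E[Z;Z>z_0]$ in expectation to the integral in the lemma. By Fatou's lemma the same bound holds in the limit. We may therefore pass to the limit on $z\le z_0$ and then let $z_0\to\infty$.

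For $x=0$ we have $B^N(t,0)=1-H_1^N(t)$. We obtain $1-H_1=\lambda+\G F_1-F_1$, which is (P4). For $x\ge1$, a server with more than $i$ jobs at time $t$ is either counted in $B^N(t,x)$ or has a departure in $(t,t+x]$. Its first such departure increases $\Psi_i^N-F_i^N$ by $1/N$. This gives (P5). Properties (P6) and (P7) follow from Lemma~\ref{lem:holes} and bounded convergence.

These arguments give (P4)--(P7) for almost every $t$. They extend to all $t$ by taking limits from the left. In (P4) and (P5) we use monotone convergence for the nondecreasing function $\lambda t-F_1(t)$.
\end{proof}

\section{Upper bounds on the maximum queue length}\label{sec:upper}

To prove $M\le k$ it suffices to show that $\Pi_k\equiv1$ almost surely, for every limit in Proposition~\ref{prop:limit}. Fix such a limit. Let
\[
\cS_i=\{t:Y_i(t)=0\}
\]
be the closed set of times at which almost all estimates are at least $i$. Note that $\cS_{i+1}\subset\cS_i$.

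\begin{lemma}\label{lem:basic}
Every fluid path has the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $s\in\cS_i$, then $H_i(s)\le\lambda/\delta$.
\item If $Y_i>0$ on $(s,t)$, then $F_i(t)\le F_i(s)$ and $\Pi_i(t)\ge\Pi_i(s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose $Y_i(s)=0$ and $H_i(s)>\lambda/\delta$. By left-continuity, $\delta U_i>\lambda$ just before $s$. Then $Y_i$ is strictly increasing there by (P2), which contradicts $Y_i\ge0$. In (ii), $\Psi_i$ is constant on $[s,t]$, so the claim follows from (P3).
\end{proof}

\subsection{Boundedness}

We do not yet know that the $F_i$ have finite suprema, so we first apply the maximum principle with a small penalty term.

\begin{proposition}\label{prop:bounded}
Almost surely the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\cS_K$ is empty for every integer $K>\lambda/(\delta\eps)$, and each $F_i$ is bounded.
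\item If $\cS_k$ is nonempty, then it is unbounded below.
\item If $\cS_k$ is empty, then $F_k$ is constant and $\Pi_k\equiv1$.
\end{enumerate}
Moreover, $\Prob[Q^N=0]\to\eps$.
\end{proposition}
\begin{proof}
Let $\mu$ be the conditional mean of $F_0(1)-F_0(0)$ given the $\sigma$-field of events invariant under the unit shift. Then $\E[\mu]\ge0$. Since $H_i$ is bounded and stationary, the unit increments of each $F_i$ also have conditional mean $\mu$. By the ergodic theorem and the monotonicity of $\lambda t-F_i(t)$, we have $F_i(t)/t\to\mu$ as $t\to-\infty$.

For $t\le0$, let $\tau_k(t)$ be the Lebesgue measure of $[t,0]\cap(\cS_k+[0,1])$. The ergodic theorem shows that $\tau_k(t)/|t|$ converges as $t\to-\infty$. On the invariant event where the limit is zero, the set $\cS_k+[0,1]$ has expected measure zero, so $\cS_k$ is empty. Hence the limit is almost surely positive when $\cS_k$ is nonempty. This proves (ii).

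Fix $K>\lambda/(\delta\eps)$, and suppose that $\mu\ge0$ and $\cS_K\ne\emptyset$. For each $\eta>0$ the numbers
\[
\phi_i=\sup_{t\le0}\big(F_i(t)-\eta\tau_K(t)\big)
\]
are then finite. Since $\tau_K(t-z)\le\tau_K(t)+z$ and $\E[Z]=1$, property (P4) gives
\[
\phi_0\le\phi_1-\eps+\eta .
\]
Given $t\le0$, let $s$ be the last point of $\cS_K$ in $(-\infty,t]$. Then $\tau_K(s)\le\tau_K(t)+1$, and Lemma~\ref{lem:basic} gives $F_K(t)\le F_K(s)\le F_0(s)+\lambda/\delta$. Therefore
\[
\phi_K\le\phi_0+\lambda/\delta+\eta .
\]
By (P1), $F_i(t)$ is convex in $i$, and hence so is $\phi_i$. It follows that
\[
K(\eps-\eta)\le K(\phi_1-\phi_0)\le\phi_K-\phi_0\le\lambda/\delta+\eta,
\]
which is false for small $\eta$.

Thus $\mu\ge0$ implies $\cS_K=\emptyset$. In that case $F_K$ is nonincreasing, so $\mu\le0$. We conclude that $\mu\le0$ almost surely. As $\E[\mu]\ge0$, we get $\mu=0$ and $\cS_K=\emptyset$ almost surely.

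On the invariant event $\{\cS_k=\emptyset\}$, the increments of $F_k$ are nonpositive and have conditional mean zero, so $F_k$ is constant. In particular $F_K$ is constant and each $F_i=F_K-H_K+H_i$ is bounded. The integral in (P5) is therefore at most
\begin{equation}\label{eq:tail}
(\sup F_1-\inf F_1)\,\Prob[Z>x]+\lambda\,\E[(Z-x)^+],
\end{equation}
which tends to zero as $x\to\infty$. If $\cS_k$ is empty, then $\Psi_k-F_k$ is constant and (P5) yields $\Pi_k\equiv1$.

Finally, (P4) gives $\Pi_0=H_1=\eps+(H_1-H_K)-\G(H_1-H_K)$, which has mean $\eps$ by stationarity. This holds for every subsequential limit, so $\Prob[Q^N=0]\to\eps$.
\end{proof}

\subsection{A recursion for the suprema}

From here on we work with one path that satisfies (i)--(iii) of Proposition~\ref{prop:bounded}. Choose the additive constant so that $\sup F_1=\eps$. Then $F_0\le0$ by (P4). Define
\begin{equation}\label{eq:a}
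f_i=\sup_{t\in\mathbb R}F_i(t),\qquad a_i=\kappa f_i+y\eps,\qquad
a^*=\frac{\kappa\lambda}{\delta}+y\eps=\eps\,y^{1-\tm}.
\end{equation}
The last equality is a restatement of \eqref{eq:m}. Note that $a_1=\eps$. The cavity formula corresponds to the $a_i$ growing by a factor $1/y$ at each step until they reach $a^*$.

Put
\[
L_i=Y_{i+1}-\Gd(Y_{i+1}-Y_1)\le Y_{i+1}.
\]
Adding (P4) and (P6), we obtain for $i\ge0$
\begin{equation}\label{eq:rec}
F_i\le(\G-\Gd)F_1+\Gd F_{i+1}-\eps+L_i\le y(f_{i+1}-\eps)+L_i .
\end{equation}
If $Z$ is NWU, then (P7) gives the same inequality with $Y_i$ in place of $L_i$.

The term $L_i$ is the only obstacle to the exact formula. The next lemma shows that it can be positive only when many servers have at most $i+1$ jobs.

\begin{lemma}\label{lem:loss}
Suppose that $\cS_{i+1}$ is nonempty and $L_i(t)>0$. Then $\Pi_{i+1}(t)>\kappa\lambda/\delta$.
\end{lemma}
\begin{proof}
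We have $Y_{i+1}(t)>0$. Let $s$ be the last point of $\cS_{i+1}$ before $t$. Then $L_i(s)\le0$, and $\psi_{i+1}=0$ almost everywhere on $(s,t)$. The function $L_i$ is Lipschitz. By (P2), almost everywhere on $(s,t)$,
\begin{align*}
L_i'&=\delta U_{i+1}-\lambda-\delta\,\Gd(U_{i+1}-U_1)+\Gd(\psi_1-\psi_{i+1})\\
&\le\delta(U_{i+1}+Y_{i+1}-H_i)-\lambda+y\lambda\\
&=\delta\Pi_i-\kappa\lambda .
\end{align*}
The inequality uses (P6) and $\psi_1-\psi_{i+1}\le\lambda$. Since $L_i(t)>L_i(s)$, there is an $r\in(s,t)$ with $\Pi_i(r)>\kappa\lambda/\delta$. Lemma~\ref{lem:basic}(ii) and (P1) give $\Pi_{i+1}(t)\ge\Pi_{i+1}(r)\ge\Pi_i(r)$.
\end{proof}

Call an index $i\ge1$ \emph{regular} if $a_{i+1}\ge a_i/y$, or equivalently if $f_i\le y(f_{i+1}-\eps)$.

\begin{proposition}\label{prop:rec}
Suppose that $k\ge1$ and $\cS_k$ is nonempty. Then $a_k\le a^*$, and the following hold for $1\le i<k$.
\begin{enumerate}[label=(\roman*)]
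\item $a_{i+1}\ge(1+\kappa)a_i$.
\item If $i$ is not regular, then $a_{i+1+n}\ge(1+\kappa)a_i+n\kappa(a^*-y\eps)$ for all $n\ge0$.
\item If $Z$ is NWU, then $i$ is regular.
\end{enumerate}
\end{proposition}
\begin{proof}
For $i\le k$ the set $\cS_i$ is unbounded below. By Lemma~\ref{lem:basic}(ii), $f_i$ is therefore the supremum of $F_i$ over $\cS_i$. On $\cS_k$ we have $F_k\le H_k\le\lambda/\delta$, so $a_k\le a^*$.

Fix $1\le i<k$ and choose $s_j\in\cS_i$ with $F_i(s_j)\to f_i$. As $L_{i-1}(s_j)\le Y_i(s_j)=0$, inequality \eqref{eq:rec} gives $F_{i-1}(s_j)\le y(f_i-\eps)$. By convexity in $i$,
\begin{equation}\label{eq:convex}
\liminf_j F_{i+1}(s_j)\ge2f_i-y(f_i-\eps)=f_i+a_i .
\end{equation}
Multiplying by $\kappa$ and adding $y\eps$ proves (i).

If $i$ is not regular, then \eqref{eq:rec} forces $L_i(s_j)>0$ for large $j$. By (P1) and Lemma~\ref{lem:loss},
\[
F_{i+1+n}(s_j)\ge F_{i+1}(s_j)+n\Pi_{i+1}(s_j)\ge F_{i+1}(s_j)+n(a^*-y\eps).
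\]
Together with \eqref{eq:convex} this proves (ii). For (iii), evaluate the NWU form of \eqref{eq:rec} at $s_j$, where $Y_i$ vanishes.
\end{proof}

If the recursion yields $a_k>a^*$, then $\cS_k$ must be empty. The borderline case $a_k=a^*$ arises, for example, when $\tm$ is an integer. It needs a separate argument.

\begin{lemma}\label{lem:equal}
Suppose that $k\ge\tm$, that $\cS_k$ is nonempty and that $a_k\ge a^*$. Then $\Pi_k\equiv1$.
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:rec} we have $f_k=\lambda/\delta$. Fix an integer $K>\max(k,\lambda/(\delta\eps))$, so that $F_K$ is constant and $\psi_K=0$. Put $\bar e=F_K-Y_K$, which is the average estimate up to an additive constant. By (P2), $\bar e'=\lambda-\delta\bar e+\delta F_0$. As $\bar e$ is bounded,
\begin{equation}\label{eq:ebar}
\bar e(t)=\frac\lambda\delta+\int_0^\infty\delta e^{-\delta x}F_0(t-x)\,dx\le\frac\lambda\delta .
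\end{equation}
Outside $\cS_k$ we have $(\bar e+Y_k)'=-\delta(U_K-U_k)\le0$ almost everywhere. On $\cS_k$ we have $\bar e+Y_k=\bar e$. Also, $\bar e+Y_k-F_k=U_K-U_k\ge0$. Hence
\begin{equation}\label{eq:sandwich}
F_k\le\bar e+Y_k\le\lambda/\delta\qquad\text{on }\mathbb R.
\end{equation}

Choose $s_j\in\cS_k$ with $F_k(s_j)\to\lambda/\delta$. Then $\bar e(s_j)\to\lambda/\delta$. Move the time origin to $s_j$ and recenter the $\Psi_i$. By the theorems of Helly and Arzel\`a--Ascoli, a subsequence of these translates converges almost everywhere, and locally uniformly for the $Y_i$ and $\Psi_i$. By bounded convergence, the left-continuous limit is a fluid path. It has the same constant $F_K$, and it satisfies $F_1\le\eps$, \eqref{eq:ebar}, \eqref{eq:sandwich} and $\bar e(0)=\lambda/\delta$.

Consider this limit path. Equation \eqref{eq:ebar} forces $F_0=0$ and $\bar e=\lambda/\delta$ on $(-\infty,0]$, and then $Y_k=0$ there by \eqref{eq:sandwich}. By (P4), $\G(\eps-F_1)=0$ on $(-\infty,0]$. As $\eps-F_1\ge0$, Fubini's theorem and left-continuity give $F_1=\eps$ on some half-line $(-\infty,t_0]$ with $t_0\le0$.

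On that half-line, $F_i=H_i=U_i$ for $i\le k$. With $\alpha_i=\kappa H_i+y\eps$, property (P6) becomes $\alpha_i\le\Gd\alpha_{i+1}$ for $1\le i<k$. Since $\alpha_k\le a^*$ and $k\ge\tm$,
\[
\eps=\alpha_1\le\Gd^{\,k-1}\alpha_k\le y^{k-1}a^*\le\eps .
\]
Equality holds throughout. By the same use of Fubini's theorem, $\alpha_k=a^*$ on a left half-line. There $F_k=U_k=\lambda/\delta$, and $\psi_k=0$ by (P2). Now (P5) and \eqref{eq:tail} show that $\Pi_k(t)\to1$ as $t\to-\infty$. Consequently
\[
F_K-\lambda/\delta=\lim_{t\to-\infty}\sum_{i=k}^{K-1}\Pi_i(t)=K-k .
\]
The original path has the same constant $F_K$. On that path, $\sum_{i=k}^{K-1}\Pi_i=F_K-F_k\ge K-k$ at all times, so $\Pi_k\equiv1$.
\end{proof}

\subsection{Finding the maximum queue length}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{th:main}]
In each part, let $k$ be the claimed bound. If $\cS_k$ is empty, then $\Pi_k\equiv1$ by Proposition~\ref{prop:bounded}. So assume that $\cS_k$ is nonempty. We either contradict $a_k\le a^*$ or apply Lemma~\ref{lem:equal}. Note that if the indices $1,\dots,i-1$ are regular, then
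\begin{equation}\label{eq:reg}
a_i\ge\eps y^{1-i}=a^*y^{\tm-i}.
\end{equation}

(a) Let $k=\lceil\tm\rceil+1$. If all $i\le k-2$ are regular, then $a_{k-1}\ge a^*$, and $a_k\ge(1+\kappa)a^*>a^*$.

Otherwise let $i\le k-2$ be the first index that is not regular, and put $d=k-2-i\ge0$. By \eqref{eq:reg}, $a_i\ge\eps$ and $a_i\ge a^*y^{d+1}$. Proposition~\ref{prop:rec}(ii) with $n=1$ gives
\[
a_{i+2}\ge a_i+\kappa a^*+\kappa(a_i-y\eps)>(y^{d+1}+\kappa)\,a^* .
\]
Apply Proposition~\ref{prop:rec}(i) to the remaining $d$ steps. By Bernoulli's inequality,
\[
\frac{a_k}{a^*}>y(1-\kappa^2)^d+\kappa(1+\kappa)^d
\ge y(1-d\kappa^2)+\kappa(1+d\kappa)=1+d\kappa^3\ge1 .
\]
Both cases contradict $a_k\le a^*$.

(b) Let $k=\lceil\tm\rceil$. All $i<k$ are regular, so $a_k\ge a^*$ by \eqref{eq:reg}, and Lemma~\ref{lem:equal} applies.

(c) Proposition~\ref{prop:rec}(i) gives $a_k\ge\eps(2-y)^{k-1}\ge a^*$. Since $2-y\le1/y$, the hypothesis also implies $k\ge\tm$. Again Lemma~\ref{lem:equal} applies.

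(d) The weighted AM--GM inequality gives $y^{-y}<2-y$, so $\zeta=(2-y)y^y-1$ lies in $(0,1)$. Define $m_0(y)$ by
\[
y^{m_0(y)}=\tfrac12\,\zeta\,y^{2/\kappa}.
\]
Let $\tm\ge m_0(y)$ and $k=\lceil\tm+\kappa\rceil$. If all $i<k$ are regular, then $a_k>a^*$ by \eqref{eq:reg}. Otherwise let $i$ be the first index that is not regular, and put $n=k-1-i$. Then $\tm-i\le n+y$. Since $y\eps=a^*y^{\tm}$, Proposition~\ref{prop:rec}(ii) and \eqref{eq:reg} give
\[
\frac{a_k}{a^*}\ge(1+\zeta)y^n+n\kappa(1-y^{\tm}).
\]
If $n\kappa\ge2$, the last term exceeds one. If $n\kappa<2$, then $y^n\ge1-n\kappa$ shows that the right-hand side is at least $1+\zeta y^n-2y^{\tm}>1$. In all cases $a_k>a^*$, a contradiction.
\end{proof}

\section{Lower bound on the maximum queue length}\label{sec:lower}

Let $p_k^N=\Prob[\min_be_b(t_N)\ge k]$. Arrivals are Poisson and the servers are symmetric, so server $1$ receives on average $\lambda T_Np_k^N$ $k$-overflows in $[0,T_N]$. We first show that $k$-overflows persist when $k<\tm$, and then that they produce queues longer than $k$.

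\begin{lemma}\label{lem:count}
If $1\le k<\tm$, then $\liminf_Np_k^N>0$.
\end{lemma}
\begin{proof}
Server $1$ almost surely receives infinitely many jobs. Otherwise its estimate would eventually stay at zero, and each arrival would choose it with probability at least $1/N$. Number its jobs in order, and call a job \emph{unprobed} if the server is not probed during its service. Given the history up to its start, a job is unprobed with probability $y$.

Let $J$ be the number of jobs started by time $T_N$. The event $\{j\le J\}$ is independent of the size of job $j$. By Wald's identity, $\E[J]$ is at least the expected busy time in $[0,T_N]$. By Proposition~\ref{prop:bounded}, that busy time is $(\lambda+o(1))T_N$.

Consider the indices $j\le J$ for which jobs $j+1,\dots,j+k-1$ are all unprobed. Their expected number is $y^{k-1}\E[J]$. At most $k$ of them have $j+k>J$. For each of the others, there are two possibilities.
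\begin{itemize}
\item Job $j+k$ is a $k$-overflow.
\item Job $j+k$ found $e_1<k$. Then a probe occurred after the completion of job $j$ and before the arrival of job $j+k$. This probe must have found the server idle. It is followed by $l\in\{0,\dots,k-1\}$ unprobed jobs and then by job $j+k$.
\end{itemize}
In the second case, the probe and the number $l$ determine $j$. The expected number of probes in $[0,T_N]$ that find the server idle is $\delta T_N\Prob[Q^N=0]$. After each, the next $l$ jobs are unprobed with probability $y^l$. Hence
\[
y^{k-1}\E[J]\le k+\lambda T_Np_k^N+\delta T_N\,\Prob[Q^N=0]\sum_{l=0}^{k-1}y^l .
\]
Dividing by $T_N$ and using \eqref{eq:a}, we find
\[
\liminf_N\lambda p_k^N\ge\lambda y^{k-1}-\delta\eps\,\frac{1-y^k}{\kappa}
=\frac{\delta\eps}{\kappa}\big(y^{k-\tm}-1\big)>0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:ready}
Let $k\ge1$. If $\Prob[Q^N>k]\to0$ along a subsequence, then $p_k^N\to0$ along that subsequence.
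\end{lemma}
\begin{proof}
Fix $\theta>0$. Call a server \emph{slow} at time $t$ if the job it serves at time $t-\theta$, or its next job if it is then idle, has remaining size greater than $2\theta$. A slow server has no departure in $(t-\theta,t+\theta]$. Call it \emph{ready} at time $t$ if it is slow and is probed in $(t-\theta,t]$. A ready server has $q_b(t)=e_b(t)$.

Let $W^N$ and $R^N$ be the fractions of slow and of ready servers at time $t_N$. By \eqref{eq:avg},
\[
\E[1-W^N]\le2\lambda\theta+G(2\theta)+o(1).
\]
The probes in $(t-\theta,t]$ are independent of which servers are slow at time $t$. Therefore
\[
\E\big|R^N-(1-e^{-\delta\theta})W^N\big|\to0 .
\]

Suppose all estimates are at least $k$. A ready server then either has more than $k$ jobs, or has $q_b=e_b=k$. In the second case its estimate is minimal, so it receives jobs at rate at least $\lambda N/N=\lambda$. Each such job keeps its queue above $k$ for the next $\theta$ time units, and these periods are disjoint. Thus
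\[
\lambda\theta T_N\,\Prob\big[\text{at time $t_N$, server 1 is ready and } q_1=k=\min\nolimits_be_b\big]
\le T_N\Prob[Q^N>k]+\theta .
\]
By symmetry, $\E[R^N;\ \min_be_b(t_N)\ge k]\to0$ along the subsequence. The same then holds with $W^N$ in place of $R^N$. This gives $\limsup p_k^N\le2\lambda\theta+G(2\theta)$ along the subsequence. Now let $\theta\to0$ and use $G(0)=0$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:main}]
Put $k=\lceil\tm\rceil-1$. If $k=0$, then $\Prob[Q^N>0]\to\lambda$ by Proposition~\ref{prop:bounded}. If $k\ge1$, Lemmas~\ref{lem:count} and~\ref{lem:ready} show that $\Prob[Q^N>k]$ cannot tend to zero along any subsequence.
\end{proof}

\section{Performance bounds}\label{sec:bounds}

\subsection{Distribution-free bounds}

The bounds below were obtained in \cite{hkv} for the cavity queue. They carry over to the actual system without the additional job of Theorem~\ref{th:main}(a).

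\begin{corollary}\label{cor:free}
In the setting of Theorem~\ref{th:main},
\[
\left\lceil\frac1\delta\log\left(1+\frac{\lambda(e^\delta-1)}{\delta(1-\lambda)}\right)\right\rceil
\le M\le\left\lceil\frac{\lambda}{\delta(1-\lambda)}\right\rceil .
\]
Moreover, $M=1$ if and only if $\delta\ge\lambda/(1-\lambda)$.
\end{corollary}
\begin{proof}
By \eqref{eq:m}, $\lceil\tm\rceil$ is the smallest $k$ with $\sum_{l=0}^{k-1}y^{-l}\ge\lambda/(\delta\eps)$. It is therefore nondecreasing in $y$. Jensen's inequality gives $y\ge e^{-\delta}$, and the lower bound follows from Theorem~\ref{th:main}(a). For $k=\lceil\lambda/(\delta\eps)\rceil$ we have
\[
(1+\kappa)^{k-1}\ge y+k\kappa\ge y+\frac{\kappa\lambda}{\delta\eps}=y^{1-\tm},
\]
so Theorem~\ref{th:main}(c) gives the upper bound. If $\lambda/(\delta\eps)\le1$, this bound equals one. Otherwise $M\ge\lceil\tm\rceil\ge2$.
\end{proof}

Two consequences are worth recording.
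\begin{enumerate}
\item By Lemma~\ref{lem:ready}, the probability that an arriving job finds $M$ or more jobs at its server tends to zero. In particular, the probability of waiting vanishes for every $G$ when $\delta\ge\lambda/(1-\lambda)$.
\item The upper bound is attained by the actual system. As observed in \cite{hkv}, there are hyperexponential distributions with mean one and $y$ arbitrarily close to one. When $y$ is close enough to one, $\lceil\tm\rceil=\lceil\lambda/(\delta\eps)\rceil$, and Theorem~\ref{th:main}(b) applies.
\end{enumerate}

\subsection{Critically loaded system}

\begin{corollary}
Fix $G$ and $\delta$ in the setting of Theorem~\ref{th:main}. As $\lambda\to1^-$,
\[
M=\frac{\log(1/(1-\lambda))}{\log(1/y)}+O(1).
\]
\end{corollary}
\begin{proof}
Theorem~\ref{th:main}(a) gives $0\le M-\tm<2$. By \eqref{eq:m}, $\tm\log(1/y)-\log(1/\eps)$ converges to $\log(\kappa/(\delta y))$.
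\end{proof}

The growth is thus logarithmic even when job sizes have infinite variance. The limit $N\to\infty$ is taken before $\lambda\to1^-$.

\section{Conclusion and future work}\label{sec:concl}

For the push policy with positive job sizes of finite mean, the maximum queue length of the actual system in the large-scale limit is $\lceil\tm\rceil$ or $\lceil\tm\rceil+1$. Up to one job, it depends on the job size distribution only through $\E[e^{-\delta Z}]$. For NWU job sizes the cavity formula is exact.

We do not know whether the value $\lceil\tm\rceil+1$ occurs for some distribution outside the NWU class. We have also not identified the limiting distribution below the maximum, so the full cavity conjecture of \cite{hkv} is not settled here. Finally, property (P4) does not depend on the routing rule. Counterparts of Lemmas~\ref{lem:holes} and~\ref{lem:loss} might therefore extend the method to the water filling and pull policies of \cite{hkv}.

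\end{document}
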